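# Scaling of Lempel-Ziv entropy estimates along arbitrary orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schürmann obtained the law $h_N\propto(\log N)^2/N$ for the Lempel-Ziv (LZ) entropy estimate along one special orbit of the golden-mean circle map and one of the logistic map at the Feigenbaum point. We determine the LZ parsing of every orbit of that circle map and of every orbit on the Feigenbaum attractor. His constants turn out to be the largest possible ones. For almost every orbit, with respect to the invariant measure, they must be multiplied by $2-3/\sqrt5$ and $5/6$, respectively. For the dictionary scheme of Ziv and Lempel (ZL) he conjectured the order $\log N/\sqrt N$. We disprove this: on all these orbits the order is $\log N/N^{1/3}$. We also determine the number of ZL words, up to absolute constant factors, for every irrational rotation number, initial point and length.

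## 1. Introduction

The entropy of a stationary ergodic source is the smallest number of bits per symbol with which its output can be stored [1]. A universal code therefore provides an entropy estimate, and the codes of Lempel and Ziv [2,3] are often used for this purpose. Systems at the onset of chaos are a good test of such estimates. Their entropy vanishes and their correlations extend over all scales, so the estimate consists entirely of finite-sample error.

Schürmann [4] computed the LZ parsing of the rabbit sequence, which comes from the golden-mean circle map, and of the Feigenbaum sequence. With $\phi=(1+\sqrt5)/2$ and logarithms to base two, his estimates for $N$ symbols are

$$h_N\sim\frac{(\log N)^2}{2N\log\phi}\qquad\text{and}\qquad h_N\sim\frac{(\log N)^2}{2N}.\tag{1}$$

For the ZL scheme he conjectured the order $\log N/\sqrt N$ in both cases.

Explicit parsings of LZ type are now known for standard Sturmian and episturmian words [5,6] and for several automatic sequences [5,7]. The order of growth of the number of LZ words has been classified for fixed points of morphisms [8]. Like (1), these results concern distinguished orbits, whereas a sample of the source is a typical orbit. Other codes have been studied at the Feigenbaum point [9] and for zero-entropy sources [10]. For ZL, counting distinct words as in [3,11] shows that our sequences have $O(N^{2/3})$ words. We know of no earlier lower bound for them beyond the order $\sqrt N$, which holds for every sequence.

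In Sections 3 and 4 we find the LZ parsing of every orbit of the golden-mean map and of the Feigenbaum attractor. The laws (1) acquire a factor $\kappa$ that depends on the orbit. Where it exists as a limit, its possible values fill exactly the intervals $[1/2,1]$ and $[2/3,1]$. Its almost sure values are $2-3/\sqrt5=0.658\ldots$ and $5/6$. In Section 5 we show that the number of ZL words has order $N^{2/3}$ on all these orbits, and we obtain the corresponding law for every irrational rotation number.

The hierarchical descriptions of orbits used below are classical; see [12,13] for the circle. What we add is the evolution of the LZ parsing through the hierarchy, and a bound on the longest ZL word (Lemma 5).

## 2. The two coding schemes

Let $S=s_1s_2\ldots$ be an infinite sequence. A *factor* is a block of consecutive symbols of $S$. Both schemes cut $S$ into words from left to right.

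In the LZ scheme [2], the word starting at position $n$ is the shortest one that has no occurrence starting before $n$. Overlaps are allowed. Let $M(N)$ be the number of words starting at positions $\le N$. We use the accounting of [4], in which a word starting at $n$ costs one pointer, that is, $\log n+O(1)$ bits. The estimate $h_N$ is the cost of these $M(N)$ words divided by $N$. By partial summation,

$$M(N)\sim c\log N\quad\Longrightarrow\quad h_N\sim\frac{c\,(\log N)^2}{2N}.\tag{2}$$

Charging also for the word lengths would double all the LZ constants for $h_N$, including those in (1).

In the ZL scheme [3], also called LZ78, the next word is the shortest one that differs from all earlier words. The words are thus distinct, and every nonempty proper prefix of a word is an earlier word. Let $Z(N)$ be the number of words starting at positions $\le N$. The $j$th word costs $\log j+O(1)$ bits, so the estimate is

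$$h_N^{\rm ZL}=\frac{Z(N)\log Z(N)+O(Z(N))}{N}.\tag{3}$$

We write $f\asymp g$ if $f/g$ stays between two positive constants.

## 3. Parsing the orbits of the circle map

An analytic critical circle map with irrational rotation number $\alpha\in(0,1)$ is conjugate to the rotation by $\alpha$ [14]. In the usual binary partition its orbits give the Sturmian sequences [12]

$$s_n=\lfloor x_{n+1}\rfloor-\lfloor x_n\rfloor,\qquad x_n=\rho+n\alpha.\tag{4}$$

The invariant measure corresponds to Lebesgue measure for $\rho$ modulo 1. In this section $\alpha=1/\phi$. The rabbit sequence is the case $\rho=0$.

Let $F_0=0$, $F_1=1,\ldots$ be the Fibonacci numbers, and put

$$\delta_k=F_k\alpha-F_{k-1}=(-1)^{k-1}\phi^{-k},$$

so that $\delta_{k+1}=\delta_k+\delta_{k-1}$. Let $I_k$ be the arc $[0,\delta_k)$ or $[\delta_k,0)$ modulo 1, according to the sign. For $k\ge2$, an integer $n$ is a *$k$-vertex of type $\mathsf a$* if $x_n\in I_{k-1}$, and *of type $\mathsf b$* if $x_n\in I_k$. The following hold.

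(i) The distance to the next $k$-vertex is $F_k$ from a vertex of type $\mathsf a$, and $F_{k-1}$ from one of type $\mathsf b$.

(ii) Every $\mathsf b$ is followed by an $\mathsf a$. The $(k+1)$-vertices are obtained by deleting these $\mathsf a$'s and exchanging the types of all remaining vertices.

Indeed, (i) holds for $k=2$, where every integer is a vertex. Statement (ii) follows from (i) and the identity $I_k+\delta_{k-1}=I_{k-1}\setminus I_{k+1}$. Together they give (i) for $k+1$. By (ii), $\mathsf{bb}$ never occurs. Neither does $\mathsf{aaa}$, which would produce $\mathsf{bb}$ at the next step.

Let $r_k$ be the first positive $k$-vertex. Let $Y_k$ be the sequence of types, beginning with the last $k$-vertex $\le0$, and let $X_k$ be its first two letters. Then $1\le r_k\le F_k$, and $r_k\le F_{k-1}$ if $X_k=\mathsf{ba}$. By (ii),

$$\begin{aligned}
X_k=\mathsf{ab}:&\quad X_{k+1}\in\{\mathsf{aa},\mathsf{ba}\},&&r_{k+1}=r_k,\\
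X_k=\mathsf{aa}:&\quad X_{k+1}=\mathsf{ab},&&r_{k+1}=r_k,\\
X_k=\mathsf{ba}:&\quad X_{k+1}\in\{\mathsf{aa},\mathsf{ab}\},&&r_{k+1}=r_k+F_k.
\end{aligned}\tag{5}$$

After at most two initial terms, the path $X_2,X_3,\ldots$ therefore splits into the blocks

$$P=(\mathsf{ab},\mathsf{aa}),\qquad Q=(\mathsf{ab},\mathsf{ba}),\qquad R=(\mathsf{ab},\mathsf{ba},\mathsf{aa}).$$

**Theorem 1.** (LZ parsing, golden mean)

*Let $S$ be given by (4) with $\alpha=1/\phi$.*

*(a) For every $\rho$, the parsing is generated by Table 1 below. If $F_K<N\le F_{K+1}$, then*

$$M(N)=\#P+2\,\#Q+2\,\#R-\#RQ-\#PQQ+O(1).\tag{6}$$

*Here $\#$ counts occurrences in the block sequence of $X_2,\ldots,X_K$, and the error is bounded by an absolute constant.*

*(b) For every $\rho$, all limit points of $M(N)/\log_\phi N$ lie in $[1/2,1]$. Every number in this interval is the limit for some $\rho$.*

*(c) For almost every $\rho$, the limit exists and equals $2-3/\sqrt5$.*

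**Proof.** We say that a position $n\ge2$ has *level* $k$ if $F_k<n\le F_{k+1}$.

**Lemma 1.** (next word) *If a word starts at a position $n$ of level $k$, the next word starts at the least $n'$ such that $[n,n']$ contains $k$-vertices of both types.*

**Proof.** Let $1\le d<n$. By (4), $s_n\ldots s_{n'-1}$ also occurs $d$ places earlier exactly when $\lfloor x_i\rfloor-\lfloor x_{i-d}\rfloor$ is constant for $n\le i\le n'$. This difference equals $\lfloor d\alpha\rfloor+1$ if $\{x_i\}<\{d\alpha\}$, and $\lfloor d\alpha\rfloor$ otherwise, where braces denote fractional parts. Hence the word is new exactly when

$$\min_{n\le i\le n'}\{x_i\}<\min_{1\le d<n}\{d\alpha\}\quad\text{and}\quad\max_{n\le i\le n'}\{x_i\}\ge\max_{1\le d<n}\{d\alpha\}.$$

It remains to show that the extremes on the right are attained at $F_k$ and $F_{k-1}$. For any integer $p$, Cassini's identity gives integers $i,j$ with $d=iF_k+jF_{k-1}$ and $d\alpha-p=i\delta_k+j\delta_{k-1}$. Since $0<d<F_{k+1}$, one of $i,j$ is positive and the other is not. As $\delta_k$ and $\delta_{k-1}$ have opposite signs, $d\alpha-p$ does not lie strictly between them. (End of proof of Lemma 1)

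Let $e_k$ be the second positive $k$-vertex. It equals $r_k+F_{k-1}$ if $X_k=\mathsf{ab}$, and $r_k+F_k$ otherwise. Call a position $n$ of level $k$ *early* if $n\le e_k$, and *late* otherwise. We have $n>r_k$, and the third positive $k$-vertex exceeds $F_{k+1}$. So the first $k$-vertex $\ge n$ is the second positive one if $n$ is early, and the third if $n$ is late.

Write $r=r_k$, $A=F_k$ and $B=F_{k-1}$. Lemma 1 gives the following table, in which $k'$ is the level of $n'$.

**Table 1.**

| Row | $X_k,X_{k+1},\ldots$ | $Y_k$ begins | $n$ is | $n'-r$ | $k'$ | $e_{k'}-r$ | $n'$ is |
|---|---|---|---|---|---|---|---|
| 1 | ba, aa | baba | early | $A+B$ | $k+1$ | $2A+B$ | early |
| 2 | ba, ab | baaba | early | $2A$ | $k+1$ | $2A$ | early |
| 3 | ba, ab | baaba | late | $2A+B$ | $k+2$ | $3A+B$ | early |
| 4 | aa, ab | aaba | early | $A+B$ | $k+1$ | $A$ | late |
| 5 | ab, aa, ab | abaab | either | $2A+B$ | $k+2$ | $A+B$ | late |
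| 6 | ab, ba, aa | abaab | either | $2A+B$ | $k+2$ | $3A+2B$ | early |
| 7 | ab, ba, ab | ababa | early | $A+B$ | $k+1$ | $A+B$ | early |
| 8 | ab, ba, ab | ababa | late, $r\le A-B$ | $A+2B$ | $k+1$ | $A+B$ | late |
| 9 | ab, ba, ab | ababa | late, $r>A-B$ | $A+2B$ | $k+2$ | $2A+2B$ | early |

In rows 1–4 the beginning of $Y_k$ follows from (ii) and the absence of $\mathsf{bb}$ and $\mathsf{aaa}$. In rows 5–9, $Y_k$ begins with $\mathsf{aba}$. Its fourth letter is the opposite of the third letter of $Y_{k+1}$, which rows 1–4 supply. The positions then follow from (i) and (5). The levels follow from the bounds on $r$, since $F_{k+1},F_{k+2},F_{k+3}$ equal $A+B$, $2A+B$, $3A+2B$.

Suppose a block begins at level $k$. We distinguish three situations:

- E: a word starts early at level $k$.
- L: a word starts late at level $k$.
- O: no word starts at level $k$, and one starts early at level $k+1$.

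The second word starts at $n=2$, which is early at level 2. If $X_2\ne\mathsf{ab}$, rows 1, 2 and 4 lead to the first block. In either case that block is entered in situation E or L. From then on Table 1 gives:

| Block | Situation | Rows used | Words starting in the block | Next situation |
|---|---|---|---|---|
| $P$ | E or L | 5 | 1 | L |
| $P$ | O | 4 | 1 | L |
| $R$ | E or L | 6, 4 | 2 | L |
| $R$ | O | 1, 4 | 2 | L |
| $Q$ | E | 7, 2 | 2 | E |
| $Q$ | O | 2 | 1 | E |
| $Q$ | L, $r\le F_{k-2}$ | 8, 3 | 2 | O |
| $Q$ | L, $r>F_{k-2}$ | 9 | 1 | E |

By induction, Table 1 covers every case that arises.

After $P$ we have $r_k=r_{k-2}\le F_{k-2}$. After $R$ we have $r_k=r_{k-2}+F_{k-2}>F_{k-2}$. From the third block on, situation O therefore arises exactly after $PQ$. A block $Q$ then contributes two words, unless it follows $R$ or $PQ$, in which case it contributes one. This proves (a).

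**Lemma 2.** (distribution of the blocks) *For uniformly distributed $\rho$ the blocks are independent, and $P,Q,R$ have probabilities $\phi^{-2},\phi^{-2},\phi^{-3}$. All but countably many infinite paths allowed by (5) occur for some $\rho$.*

**Proof.** By (ii), the predecessor of a $k$-vertex $n$ and $n$ itself have the pair of types $X$ exactly when $x_n\in G_k(X)$, where

$$G_k(\mathsf{ab})=I_k,\qquad G_k(\mathsf{aa})=I_{k+1},\qquad G_k(\mathsf{ba})=I_k+\delta_{k-1}.$$

These arcs satisfy, with disjoint unions,

$$\begin{aligned}
G_k(\mathsf{ab})&=G_{k+1}(\mathsf{aa})\cup G_{k+1}(\mathsf{ba}),\\
G_k(\mathsf{aa})&=G_{k+1}(\mathsf{ab}),\\
G_k(\mathsf{ba})+\delta_k&=G_{k+1}(\mathsf{aa})\cup G_{k+1}(\mathsf{ab}).
\end{aligned}$$

An allowed path $X_2,\ldots,X_k$ fixes $r_k$. By induction from $r_2=1$, it occurs exactly when $x_{r_k}\in G_k(X_k)$. Its probability is thus $\phi^{-k-1}$ if $X_k=\mathsf{aa}$, and $\phi^{-k}$ otherwise.

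Hence $(X_k)$ is a Markov chain. From $\mathsf{ab}$ or $\mathsf{ba}$ it moves to $\mathsf{aa}$ with probability $\phi^{-2}$, and to the other allowed state with probability $\phi^{-1}$. The blocks are its excursions from $\mathsf{ab}$, which proves the first claim.

An infinite path defines nested half-open arcs of values of $\rho$. Their intersection can be empty only if they eventually share their right endpoint. There are countably many endpoints, and each belongs in this way to at most one path. (End of proof of Lemma 2)

In Table 1 the level rises by one or two with each word, which gives the bounds in (b). For $0\le t\le1$, alternate runs of $P$ and of $Q$, the $j$th runs having lengths $tj+O(1)$ and $(1-t)j+O(1)$. There are uncountably many such paths, so one of them occurs. By (6) its limit is $1-t/2$. This proves (b).

Finally, the mean number of levels per block is $4\phi^{-2}+3\phi^{-3}=\sqrt5$. By (6) and the law of large numbers, the number of words per block tends almost surely to

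$$3\phi^{-2}+2\phi^{-3}-\phi^{-5}-\phi^{-6}=2\sqrt5-3.$$

The quotient is $2-3/\sqrt5$. (End of proof of Theorem 1)

The rabbit sequence has the path $QQQ\ldots$. Rows 7 and 2 give the starting positions $2,3,5,8,\ldots$, which is Theorem 1 of [4]. Putting a single 0 in front of it ($\rho=-\alpha$) gives the blocks $PPP\ldots$ and halves the constant. For almost every orbit, (2) yields

$$h_N\sim\Big(2-\frac3{\sqrt5}\Big)\frac{(\log N)^2}{2N\log\phi}.\tag{7}$$

## 4. Parsing the orbits at the Feigenbaum point

Let $\nu$ be the 2-adic valuation. The $n$th symbol of the Feigenbaum sequence $10111010\ldots$ is 1 exactly when $\nu(n)$ is even. The symbol sequences on the attractor are the limits of its shifts. By compactness of the 2-adic integers they have the form

$$s_n=\begin{cases}1,&\nu(n+z)\text{ even},\\0,&\nu(n+z)\text{ odd},\end{cases}\tag{8}$$

where $z$ is a 2-adic integer and $\nu(0)=\infty$ is assigned either parity. The invariant measure corresponds to Haar measure for $z$.

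In this section an integer $n$ is a *$k$-vertex* if $\nu(n+z)\ge k$. Its *$k$-label* is 1 if $\nu(n+z)-k$ is even, and 0 otherwise. Every second $k$-vertex is a $(k+1)$-vertex, and there the two labels are complementary. The other $k$-vertices have $k$-label 1. Consequently $00$, $0110$ and $1111$ never occur as consecutive $k$-labels.

Let $r_k\in[0,2^k)$ be the first nonnegative $k$-vertex, and let $Y_k$ be the sequence of $k$-labels from $r_k$ on. Call $k\ge1$ *skipped* if $Y_{k-1}$ begins with $011$.

**Theorem 2.** (LZ parsing, Feigenbaum attractor)

*Let $S$ be given by (8).*

*(a) For every $z$, the parsing is generated by Table 2 below. No word ends in $[2^k,2^{k+1})$ if $k$ is skipped, and exactly one does otherwise.*

*(b) For every $z$, all limit points of $M(N)/\log N$ lie in $[2/3,1]$. Every number in this interval is the limit for some $z$.*

*(c) For almost every $z$, the limit exists and equals $5/6$.*

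**Proof.** Suppose a word ends at position $m$. A shift $d$ with $1\le d\le m$ *stops* at the first $n>m$ with $s_n\ne s_{n-d}$. The next word ends at the largest stopping position, which we call $m'$.

**Lemma 3.** (mismatches) *Let $\nu(d)=j$. Then $s_n\ne s_{n-d}$ exactly when $n$ is a $j$-vertex and one of $n$, $n-d$ has $j$-label 0.*

**Proof.** If $\nu(n+z)<j$, then $\nu(n-d+z)=\nu(n+z)$. Otherwise both positions are $j$-vertices, and their symbols differ exactly when their $j$-labels do. One of them is not a $(j+1)$-vertex and so has $j$-label 1. (End of proof of Lemma 3)

Let $U=2^k\le m<2U$ and $r=r_k$. We show by induction that $m$ is in one of three states:

- I: $m=r+U$.
- II: $m=r+U/2$, and $Y_k$ begins with $1$.
- III: $m=r+5U/4$, and $Y_k$ begins with $11$.

The first word ends at $m=1$, in state I with $k=0$. Table 2 lists all possible beginnings of $Y_k$ and all states compatible with them. Here $k'$ is defined by $2^{k'}\le m'<2^{k'+1}$.

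**Table 2.**

| Row | $Y_k$ begins | State | $m'$ | $k'$ | $r_{k'}$ | $Y_{k'}$ begins | New state |
|---|---|---|---|---|---|---|---|
| 1 | 110 | I, II, III | $r+2U$ | $k+1$ | $r$ | 01 | I |
| 2 | 1110 | I, II, III | $r+3U$ | $k+1$ | $r+U$ | 01 | I |
| 3 | 101 | I, II | $r+2U$ | $k+1$ | $r+U$ | 1 | II |
| 4 | 010 | I, $r<U/2$ | $r+2U$ | $k+1$ | $r$ | 11 | I |
| 5 | 010 | I, $r\ge U/2$ | $r+5U/2$ | $k+1$ | $r$ | 11 | III |
| 6 | 01110 | I | $r+4U$ | $k+2$ | $r+2U$ | 1 | II |

Once $m'$ is known, the last four columns follow because a vertex with $k$-label 0 is a $(k+1)$-vertex. To find $m'$ we apply Lemma 3 to each shift $d\le m<2U$, noting that $m<r+3U/2$ in every state.

*Shifts with $j=\nu(d)\le k-2$.* If $j=k-2$, the position $r+3U/2$ has $j$-label 0. If $j\le k-3$, the interval $(r+3U/2,\,r+2U]$ contains four consecutive $j$-vertices, and hence a $j$-label 0. So all these shifts stop by $r+2U$.

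*The shift $U$.* It stops at the first $k$-vertex after $m$ whose label differs from the preceding one. This is $r+3U$ in row 2, $r+4U$ in row 6, and $r+U$ in row 3 with state II. In all other cases it is $r+2U$.

*The shifts $U/2$ and $3U/2$, for $k\ge1$.* The $(k-1)$-labels at $r,\,r+U/2,\,r+U,\ldots$ begin with

$$01011\ \text{(row 1)},\quad01010\ \text{(row 2)},\quad01110\ \text{(row 3)},\quad110111\ \text{(rows 4, 5)},\quad11010\ \text{(row 6)}.$$

In row 1 these shifts stop by $r+3U/2$. In rows 2, 3 and 6 they stop by $r+2U$, and in row 3 the shift $U/2$ stops exactly there. In rows 4 and 5 the shift $U/2$ stops at $r+3U/2$. Of these two rows, only row 5 has $3U/2\le m$, and there the shift $3U/2$ stops at $r+5U/2$.

Taking the maximum in each row verifies the table. Only row 6 passes over a value of $k$. In that row $Y_{k+1}$ and $Y_{k+2}$ both begin with 1, so neither begins with $011$. This proves (a). It also shows that skipped values are at least three apart, which gives the bounds in (b).

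Write $r_{k+1}=r_k+\varepsilon_k2^k$, so that the $\varepsilon_k$ are the binary digits of $-z$. The first letter of $Y_k$ is 1 if $\varepsilon_k=1$. If $\varepsilon_k=0$, it is the complement of the first letter of $Y_{k+1}$. Suppose infinitely many digits equal 1. Then $k$ is skipped exactly when $\varepsilon_{k-1}\varepsilon_k=01$ and the run of zeros directly after $\varepsilon_k$ has even length, possibly zero.

In a digit sequence built from the blocks $011$ and $111$, each block $011$ causes one skip and there are no others. Choosing the frequency of these blocks completes (b).

Under Haar measure the digits are independent and fair. So $k$ is skipped with probability

$$\tfrac14\left(\tfrac12+\tfrac18+\tfrac1{32}+\cdots\right)=\tfrac16,$$

and the ergodic theorem gives (c). (End of proof of Theorem 2)

For $z=0$ only rows 1 and 4 occur. The words then end at the powers of two, which is Theorem 2 of [4]. For almost every orbit on the attractor, (2) yields

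$$h_N\sim\frac56\cdot\frac{(\log N)^2}{2N}.\tag{9}$$

## 5. The ZL parsing

For the ZL scheme we count the words without listing them. We first treat the circle with an arbitrary irrational rotation number.

Let $p_k/q_k$, with $q_0=1$, be the convergents of $\alpha$, and put $\eta_k=|q_k\alpha-p_k|$. We use two classical facts [15]. First, $\eta_k<1/q_{k+1}$. Second, for $0<d<q_{k+1}$ the distance from $d\alpha$ to the nearest integer is at least $\eta_k$. Recall also that (4) has $n+1$ factors of length $n$ [12].

**Theorem 3.** (ZL parsing, all rotation numbers)

*Let $S$ be given by (4), with any irrational $\alpha\in(0,1)$ and any $\rho$. For $q_k^3\le N<q_{k+1}^3$ put*

$$\Phi(N)=\max\Big\{\sqrt{q_kN},\ \frac N{q_{k+1}}\Big\}.$$

*Then, for all $N\ge1$,*

$$\frac{\Phi(N)}{30}\le Z(N)\le5\,\Phi(N).\tag{10}$$

**Proof.** Write $Z=Z(N)$. For the upper bound let $q=q_k$. The first $Z-1$ words lie within $[1,N]$.

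Consider first those words in which any two symbols at distance $q$ agree. Such a word is determined by its length and its first $q$ symbols, so there are at most $q+1$ of each length. If there are $m$ of them, their total length is at least $m^2/(2q+2)$. Hence $m\le2\sqrt{qN}$.

Every other word covers positions $n$ and $n+q$ with $s_n\ne s_{n+q}$. Now $\lfloor x_{i+q}\rfloor-\lfloor x_i\rfloor=p_k$ unless $x_i$ lies in a fixed half-open arc of length $\eta_k$. By (4), one of $x_n,x_{n+1}$ lies in this arc. Visits to the arc are at least $q_{k+1}$ steps apart, so there are at most $N/q_{k+1}+1$ such words. Altogether,

$$Z\le2\sqrt{q_kN}+N/q_{k+1}+2\le5\,\Phi(N).$$

The lower bound rests on the following lemma, which holds for any infinite sequence. A long word forces many words with the same beginning, and the words preceding these must then have many different prefixes.

**Lemma 4.** (bridges between factors) *Let $q$ be any convergent denominator of $\alpha$, and let $t,u$ be factors of (4) of length $q$. Then, with $K_1=20$ and $K_2=14$:*

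*(A) at most $K_1$ words $g$ with $0\le|g|<q$ make $tgu$ a factor;*

*(B) at most $K_2q$ words $v$ with $1\le|v|<2q$ make $vu$ a factor.*

This preparatory statement is specific to the circle. The general lemma just announced is Lemma 5 below, which uses only (A) and (B).

**Proof.** Take $q$ consecutive multiples of $\alpha$ modulo 1. They are obtained from $q$ equally spaced points by displacements that lie in an interval shorter than $1/q$. Their gaps are therefore shorter than $2/q$. Moreover, for an integer $c$, an arc shorter than $c/q$ contains at most $c+1$ of them.

By (4), $u$ occurs at $n$ exactly when $\{x_n\}$ belongs to a certain interval $J(u)$. This interval has none of the points $-j\alpha$, $0\le j\le q$, in its interior. Hence it is shorter than $2/q$.

The $i$ symbols preceding position $n$ form a function of $\{x_n\}$ that changes only at the points $j\alpha$, $0\le j\le i$. So $u$ has at most 4 left extensions of each length $i<q$, and at most 7 of each length $i<2q$. This gives (B).

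If $tgu$ is a factor, then $(q+|g|)\alpha$ lies in the arc $J(u)-J(t)$, which is shorter than $4/q$. This leaves at most 5 values of $|g|$, with at most 4 words for each. This gives (A). (End of proof of Lemma 4)

**Lemma 5.** (longest word) *Let $S$ be any infinite sequence and $q\ge1$. Suppose (A) and (B) hold, with some constants $K_1,K_2$, for all factors $t,u$ of length $q$. Then the greatest length $L$ among the first $Z$ words of the ZL parsing satisfies*

$$L\le K_1Z/q+(K_2+1)\,q.\tag{11}$$

**Proof.** Let $D$ be the set of the first $Z$ words. We may assume $L\ge q$. Let $u$ be the prefix of length $q$ of a longest word. Since $D$ is closed under nonempty prefixes, at least $L-q+1$ of its members begin with $u$.

Each of these, unless it is the very first word, is directly preceded in the parsing by a word $v\in D$. These predecessors are distinct, and for each of them $vu$ is a factor. By (B), at least $L-(K_2+1)q$ of them have length at least $2q$.

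Split each such $v$ as $v=v'g$ with $0\le|g|<q$. This gives at least $q\,(L-(K_2+1)q)$ distinct pairs $(v',g)$. In each pair $v'\in D$ and $|v'|\ge q$. If $t$ is the suffix of $v'$ of length $q$, then $tgu$ is a factor. By (A), each $v'$ occurs in at most $K_1$ pairs. Thus

$$q\,\big(L-(K_2+1)q\big)\le K_1Z.$$

(End of proof of Lemma 5)

The first $Z$ words cover $[1,N]$. For every convergent denominator $q$, the two lemmas give

$$N\le ZL\le20Z^2/q+15Zq.$$

One of the two terms on the right is at least $N/2$, so

$$Z\ge\tfrac1{30}\min\{\sqrt{qN},\,N/q\}.$$

For $q=q_k$ the minimum is $\sqrt{q_kN}$, and for $q=q_{k+1}$ it is $N/q_{k+1}$. (End of proof of Theorem 3)

Since $\sqrt N\le\Phi(N)\le N^{2/3}$, equation (3) gives, for every irrational $\alpha$ and every $\rho$,

$$h_N^{\rm ZL}\asymp\frac{\Phi(N)\log N}{N}.\tag{12}$$

At $N=q_k^3$ we have $\Phi(N)=N^{2/3}$. So the law $\log N/\sqrt N$ fails for every irrational rotation number.

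On the range $q_k^3\le N<q_{k+1}^3$, both $\Phi/N^{2/3}$ and $\log\Phi/\log N$ are smallest at $N=q_kq_{k+1}^2$. There $\Phi=q_kq_{k+1}$, and the first ratio equals $(q_k/q_{k+1})^{1/3}$. Hence $Z(N)\asymp N^{2/3}$ holds exactly when the partial quotients of $\alpha$ are bounded. In terms of the irrationality exponent $\mu=1+\limsup(\log q_{k+1}/\log q_k)$ we obtain

$$\liminf_{N\to\infty}\frac{\log Z(N)}{\log N}=\frac{\mu}{2\mu-1},\qquad\limsup_{N\to\infty}\frac{\log Z(N)}{\log N}=\frac23,\tag{13}$$

where the first value means $1/2$ if $\mu=\infty$.

Lemma 5 also applies at the Feigenbaum point, and more widely.

**Theorem 4.** (ZL parsing, linear complexity)

*Let $C\ge1$ be an integer. Let $S$ be a sequence in which every factor occurs infinitely often. Suppose that, for every $n\ge1$, there are at most $Cn$ factors of length $n$, and two occurrences of such a factor start at least $n/C$ places apart. Then, for all $N\ge1$,*

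$$\frac{N^{2/3}}{8C^2}\le Z(N)\le(C+2)\,N^{2/3}.\tag{14}$$

*Every sequence (8) satisfies these hypotheses with $C=4$.*

**Proof.** Among the first $Z-1$ words, at most $CN^{2/3}$ have length $\le N^{1/3}$, and at most $N^{2/3}$ are longer. This gives the upper bound.

For the lower bound fix any $q\ge1$. A factor of length $q$ starts at no more than $C$ of any $q$ consecutive positions. Let $u$ be such a factor, and let $E$ be the number of words $w$ of length $2q$ for which $wu$ is a factor.

For each such $w$ and each $0\le i<q$, choose a factor of length $4q$ in which $wu$ begins after exactly $i$ symbols. This is possible because $wu$ occurs infinitely often. A factor of length $4q$ is chosen at most $C$ times, since the position of $u$ in it determines $i$ and $w$. Hence $Eq\le C\cdot4Cq$, that is, $E\le4C^2$.

The words $v$ in (B) and $tg$ in (A) are suffixes of these words $w$. For a given $w$, the factor $t$ has at most $C$ possible positions. So (A) and (B) hold with $K_1=4C^3$ and $K_2=8C^2$. Taking $q=\lceil\sqrt Z\rceil$ in (11) gives $L\le22C^3\sqrt Z$. Therefore $N\le22C^3Z^{3/2}$, and the lower bound follows from $22^{2/3}<8$.

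Now let $S$ be given by (8), and choose $k$ with $n\le2^k<2n$. A factor of length $n$ covers at most one $k$-vertex. It is determined by its starting position modulo $2^k$ and the label of that vertex. So there are fewer than $4n$ such factors. Each occurs infinitely often, because both $k$-labels do.

Finally, suppose two occurrences are $d$ places apart, and let $j=\nu(d)$. Any $4\cdot2^j$ consecutive positions contain a $j$-label 0. Lemma 3 then gives $n<4\cdot2^j\le4d$. (End of proof of Theorem 4)

For every orbit of the golden-mean circle map and every orbit on the Feigenbaum attractor, we conclude that

$$h_N^{\rm ZL}\asymp\frac{\log N}{N^{1/3}}.\tag{15}$$

This disproves the conjecture of [4] for both systems. The hypotheses of Theorem 4 also hold, with some $C$, for every aperiodic linearly recurrent sequence, including every aperiodic fixed point of a primitive substitution [16]. Thus (15) applies to the Thue-Morse sequence as well.

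## 6. Conclusion

For the golden-mean circle map and the Feigenbaum attractor, the LZ estimate has order $(\log N)^2/N$ on every orbit, but its constant depends on the orbit. The two sequences treated in [4] have the largest constants. A sample drawn from the invariant measure obeys (7) or (9) instead.

The ZL estimate converges more slowly than was conjectured, by a factor of order $N^{1/6}$. For other irrational rotation numbers its order is given by (12) and is governed by the continued fraction. These ZL results hold up to constant factors. Whether $Z(N)/N^{2/3}$ converges for the rabbit sequence or the Feigenbaum sequence is not decided here.
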